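# Dependent Dirichlet Process Mixtures with Random Length-Scales Can Be Inconsistent for Conditional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-atoms dependent Dirichlet process mixtures on $[0,1]^d$, with precision $\alpha$, whose sticks are transformed squared exponential or Matérn Gaussian processes with independent random length-scales. For continuous positive kernels on compact spaces, such models are known to be weakly consistent for the joint law of response and predictors. We show that this cannot be upgraded to consistency for the conditional distributions. Suppose that the length-scale prior has polynomial mass near zero and a light upper tail, as uniform and gamma priors do, and that $d\ge2$ or the covariance is Matérn. Under mild conditions on the kernel and base measure, the posterior is inconsistent at every constant-weight mixture of at most $\alpha+1$ components that is separated from the single kernels. For two components, $\alpha=1$ and an identifiable compact kernel family, we compute the limiting error from the binary digits of a non-dyadic true weight. For the squared exponential covariance and a light upper tail, we find the order of the lower tail at which consistency over constant-weight finite mixtures is restored.

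**Keywords:** Density regression, Bayesian nonparametrics, Posterior inconsistency, Kullback–Leibler support

## 1 Introduction

This paper is concerned with the large-sample behavior of Bayesian nonparametric models for a family of conditional densities $\{f_x:x\in\mathcal X\}$. Many such models descend from the Dirichlet process (Ferguson, 1973) and its mixtures (Lo, 1984). The dependent Dirichlet process (DDP) of MacEachern (1999) replaces the variables in the representation of Sethuraman (1994) by stochastic processes. Its single-atoms version gives the mixture

$$
f_x(y)=\sum_{i\ge1}\pi_i(x)\,\psi(y,\theta_i),\qquad \pi_i(x)=V_i(x)\prod_{j<i}\{1-V_j(x)\},
$$

where the sticks $V_i$ are independent processes with $\mathrm{Beta}(1,\alpha)$ marginals.

Building on Barrientos et al. (2012), Iturriaga, Sing Long and Jara (2022) develop these models on Polish spaces. They prove a Kullback–Leibler (KL) support property and deduce from Schwartz (1965) that the posterior of the joint law of response and predictors is weakly consistent. To meet their hypotheses, they suggest transforming a Gaussian process with covariance proportional to $\exp\{-d_{\mathcal X}(x,x')^2/\tau^2\}$ and letting $\tau$ vary. They do not prescribe a law for $\tau$, and they leave stronger forms of consistency for future work. The question matters because weak convergence of joint laws does not imply convergence of conditional distributions, which are the object of density regression.

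Stronger results are available under additional conditions on the prior. Pati et al. (2013) and Norets and Pelenis (2014) obtain $L^1$ consistency for related mixtures by controlling how fast the weights can vary. For Gaussian process priors, van der Vaart and van Zanten (2009) make small length-scales exponentially improbable. These conditions are sufficient, but they do not say what happens under, for example, a uniform prior on $\tau$.

Examples in which KL support holds and strong consistency fails are scarce. The best known, in Barron et al. (1999), uses a prior built around one true density. Bariletto and Walker (2025) argue that, in a class of models containing that example, such tailoring is necessary. The work closest to ours is Diaconis and Freedman (1993). They show that a hierarchical prior for binary regression can be inconsistent at the single function $1/2$, which is the prior mean; see also Coram and Lalley (2006). We take from them the idea that a very rough model can imitate its own average.

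We show that the failure occurs for an ordinary DDP mixture, at a whole parametric family of truths. For instance, take $d=2$, $\alpha=1$, a von Mises kernel, a uniform base measure, and the Gaussian sticks above with independent $\tau_i\sim\mathrm{Uniform}(0,1)$. The weak consistency theorem of Iturriaga et al. applies. Yet the posterior is inconsistent for the conditional distributions at *every* mixture of two distinct von Mises components with constant weights.

The reason lies in the stick-breaking structure. A stick with a very small length-scale looks, in a sample of size $n$, like the constant $1/(1+\alpha)$. About $\log n$ such sticks can reproduce the true weights digit by digit, at a prior cost of $\exp\{-O(\log^2n)\}$. When $d\ge2$, tuning even one slowly varying stick to the accuracy demanded by the data costs more.

Section 2 fixes notation and Section 3 defines the model. Section 4.1 verifies KL support, and Section 4.2 states the inconsistency theorem. Section 4.3 describes what the posterior converges to instead. Section 4.4 gives the threshold on the length-scale prior. We close with some remarks and defer all proofs to Appendix A.

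## 2 Preliminaries

We let $\mathcal X=[0,1]^d$. The predictors have a law $\mu$ whose Lebesgue density is bounded away from zero and infinity. The spaces $\mathcal Y$ and $\Theta$ are Polish. Densities on $\mathcal Y$ refer to a fixed $\sigma$-finite measure and are identified with the laws they define.

We write $\|P-P'\|_{\rm TV}=\sup_B|P(B)-P'(B)|$ and $g(P)=\int g\,dP$. The distance

$$
d_{\rm BL}(P,P')=\sup\{|g(P)-g(P')|:\ g:\mathcal Y\to[0,1]\text{ is 1-Lipschitz}\}
$$

metrizes the weak topology and is at most $\|P-P'\|_{\rm TV}$. We compare conditional densities through

$$
\rho(f,f^0)=\int d_{\rm BL}(f_x,f^0_x)\,d\mu(x).
$$

This is at most the total variation distance between the joint laws. Hence inconsistency in $\rho$ implies $L^1$ and Hellinger inconsistency.

The data $D_n=\{(X_j,Y_j)\}_{j\le n}$ are i.i.d., with $X_j\sim\mu$ and $Y_j\mid X_j\sim f^0_{X_j}$. We denote their law by $P_0^n$, the prior by $\Pi$, and the posterior by $\Pi(\cdot\mid D_n)$. Almost sure (a.s.) statements about the posterior refer to the true law of the data.

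We write $\mathcal W_1$ for the Wasserstein distance on $[0,1]^r$, $\Phi$ for the standard normal distribution function, and

$$
L(u)=\frac{(\log u)^{d+1}}{(\log\log u)^d}.
$$

Positive constants $c,C$ may change from line to line. They may depend on the model, the truth and any fixed tolerances, but not on $n$. Bounds involving $n$ are asserted for all large $n$.

## 3 Mixtures with random length-scales

Let $\Gamma$ be either the squared exponential correlation $\Gamma(u)=e^{-|u|^2}$ on $\mathbb R^d$, or a Matérn correlation, whose spectral density is proportional to $(1+|\omega|^2)^{-\nu-d/2}$ for some $\nu>0$. In both cases $\Gamma$ is positive and decays at least exponentially.

We allow the kernel to depend on the predictor, so that mixtures of regressions are included. Thus $\psi_{x,\theta}(y)$ is a density in $y$, jointly measurable in its three arguments.

**Definition 3.1.** Fix $\alpha>0$, a law $G^0$ on $\Theta$, and a law $H$ on $(0,\infty)$. For $i\ge1$, let $\theta_i\sim G^0$ and $\tau_i\sim H$, and let $W_i$ be a centered continuous Gaussian process on $\mathbb R^d$ with covariance $\Gamma(u-u')$. All of these are independent. Put

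$$
T(z)=1-\{1-\Phi(z)\}^{1/\alpha},\qquad Z_i(x)=W_i(x/\tau_i),\qquad V_i(x)=T(Z_i(x)).
$$

The prior $\Pi$ is the joint law of these variables, and $f_x=\sum_i\pi_i(x)\psi_{x,\theta_i}$.

The sticks are i.i.d. and continuous, with $\mathrm{Beta}(1,\alpha)$ marginals. The variables $\min_xV_i(x)$ are positive and i.i.d., so with probability one the weights sum to one at every $x$.

We write $\Lambda(t)=-\log H((0,t])$ and consider two conditions on $H$.

- **(H1)** For some $a>0$, $H((0,t])\ge ct^a$ for all $t\in(0,1]$.
- **(H2)** For some $b>0$, $H((t,\infty))\le C\exp(-t^b)$ for all $t>0$.

Both hold for uniform laws on $(0,t_{\max})$ and for gamma, Weibull and half-normal laws.

The truth is a finite mixture with constant weights,

$$
f^0_x=\sum_{l=1}^kw_l\,\psi_{x,\vartheta_l},\qquad w_l>0,\quad \sum_lw_l=1. \tag{1}
$$

We use two regularity conditions.

- **(K1)** $\sup\{d_{\rm BL}(\psi_{x,\theta},\psi_{x',\theta}):\theta\in\Theta,\ |x-x'|\le h\}\to0$ as $h\to0$.
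- **(K2)** For some $a'>0$, the sets $U_l(\varepsilon)=\{\theta:\sup_x\|\psi_{x,\theta}-\psi_{x,\vartheta_l}\|_{\rm TV}\le\varepsilon\}$ satisfy $G^0(U_l(\varepsilon))\ge c\varepsilon^{a'}$ for all $l\le k$ and $\varepsilon\le1$.

Let $(\pi_i^*)$ be stick-breaking weights formed from i.i.d. $\mathrm{Beta}(1,\alpha)$ variables. Their means

$$
p_i=\alpha^{i-1}/(1+\alpha)^i
$$

form a geometric sequence, as in the mixtures of Fuentes-García et al. (2010).

**Definition 3.2.** The vector $w$ is *geometric* if there is a map $\ell:\mathbb N\to\{1,\dots,k\}$ such that $w_l=\sum_{i:\ell(i)=l}p_i$ for all $l$. It is *terminating* if $\ell$ can be chosen eventually constant.

For every $\alpha$, the vector $(1,\alpha)/(1+\alpha)$ is terminating. When $\alpha=1$ and $k=2$, the map $\ell$ is a binary expansion of $w_1$, and the terminating vectors are the dyadic ones.

**Lemma 3.1.** *If $k\le\alpha+1$, every probability vector of length $k$ is geometric, and the terminating vectors are dense.*

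Finally, we measure how far the truth is from short geometric mixtures. Put $p^{(r)}_s=p_s$ for $s<r$ and $p_r^{(r)}=\sum_{i\ge r}p_i$, and define

$$
\Delta_r=\inf_{x,\theta_1,\dots,\theta_r}d_{\rm BL}\Big(\sum_{s=1}^rp^{(r)}_s\psi_{x,\theta_s},\ f_x^0\Big).
$$

This sequence is non-increasing. The condition $\Delta_1>0$ says that the truth is separated from the single kernels.

Conditions (K1), (K2) and $\Delta_1>0$ hold in the following two cases, provided $G^0$ has a positive continuous density.

1. The kernel is von Mises with fixed concentration, and the truth has at least two distinct components.
2. The kernel is $N(\beta_0+\beta^\top x,\sigma^2)$ with $\beta$ restricted to a ball, and there is no $x$ at which all true components coincide.

In both cases finite mixtures are identifiable. The first family is compact, and the weak closure of the second adds only point masses. This gives $\Delta_1>0$.

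## 4 Properties of the posterior distribution

### 4.1 Support and weak consistency

The model falls within the scope of Iturriaga et al. (2022, Section 6.4), whatever the choice of $H$.

**Proposition 4.1.** *For every continuous $v:\mathcal X\to[0,1]$ and $\varepsilon>0$, we have $\Pi(\sup_x|V_1(x)-v(x)|<\varepsilon)>0$.*

*Suppose also that $\mathcal Y$ and $\Theta$ are compact, that $\psi$ is continuous, strictly positive and free of $x$, and that $G^0$ has full support. Then every truth (1) belongs to the KL support of $\Pi$, and the posterior of the joint law is weakly consistent.*

### 4.2 Inconsistency

Our main result bounds the error in the conditional distributions from below by a constant. Its proof is in Appendix A.5.

**Theorem 4.1.** *Suppose that (H1), (H2), (K1) and (K2) hold, that $\Delta_1>0$, and that one of the following is true.*

1. *The vector $w$ is terminating.*
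2. *The vector $w$ is geometric, and either $d\ge2$ or $\Gamma$ is Matérn.*

*Then, for every $\eta>0$,*

$$
\Pi\Big(\rho(f,f^0)\ge\frac{\Delta_1^{\alpha+1}}{\alpha+1}-\eta\ \Big|\ D_n\Big)\longrightarrow1\quad\text{a.s.} \tag{2}
$$

By Lemma 3.1, the second case covers all weight vectors when $k\le\alpha+1$. The prior is the same for all these truths. For the squared exponential covariance with $d=1$ and $k\le\alpha+1$, the first case covers a dense set of weights.

### 4.3 The limit of the posterior

The next result describes the failure. In a posterior draw, the leading non-negligible weights oscillate rapidly, and their values across $\mathcal X$ follow the *prior* law.

**Theorem 4.2.** *Suppose that the hypotheses of Theorem 4.1 hold and that $\Delta_r>0$ for some $r\ge1$. There is $c>0$ such that, for every $\eta>0$, the posterior probability of the following event tends to one a.s. There are indices $j_1<\dots<j_r$ such that*

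1. *$\tau_{j_s}\le n^{-c}$ for all $s\le r$; and*
2. *the law of $(\pi_{j_1}(X),\dots,\pi_{j_r}(X))$ under $X\sim\mu$ is within $\eta$, in $\mathcal W_1$, of the law of $(\pi_1^*,\dots,\pi_r^*)$.*

For two components and $\alpha=1$, this determines the limit exactly. The proof is in Appendix A.6.

**Theorem 4.3.** *Suppose that (H1), (H2) and (K2) hold, and that $d\ge2$ or $\Gamma$ is Matérn. Let $\Theta$ be compact, and let $\psi_\theta$ be free of $x$ and continuous in $\theta$ in total variation. Assume that $G\mapsto\int\psi_\theta\,dG(\theta)$ is injective.*

*Let $\alpha=1$, $k=2$ and $\vartheta_1\ne\vartheta_2$. Suppose that $w_1=\sum_i\epsilon_i2^{-i}$, with $\epsilon_i\in\{0,1\}$, is not a dyadic rational, and put $\xi=\sum_i\epsilon_i\pi_i^*$. Then, for every real functional $F$ that is Lipschitz in total variation and every $\eta>0$,*

$$
\Pi\Big(\Big|\int F(f_x)\,d\mu(x)-\mathbb E\,F\big(\xi\psi_{\vartheta_1}+(1-\xi)\psi_{\vartheta_2}\big)\Big|>\eta\ \Big|\ D_n\Big)\longrightarrow0\quad\text{a.s.}
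$$

In particular, the integrated total variation error concentrates at

$$
\mathbb E|\xi-w_1|\cdot\|\psi_{\vartheta_1}-\psi_{\vartheta_2}\|_{\rm TV}.
$$

For example, if $w_1=1/3$ then $\xi=\pi^*_2+\pi^*_4+\cdots$. This variable has the law of $U(1-\xi)$ with $U$ uniform and independent of $\xi$, so it is $\mathrm{Beta}(1,2)$. The limiting error is then $\frac{16}{81}\|\psi_{\vartheta_1}-\psi_{\vartheta_2}\|_{\rm TV}$.

### 4.4 A threshold for the length-scale prior

It is natural to ask how much mass near zero must be removed to restore consistency on the class (1). For the squared exponential covariance, the critical order of $\Lambda(t)$ is $L(1/t)$. The proof is in Appendix A.7.

**Theorem 4.4.** *Let $\Gamma$ be squared exponential and $d\ge1$. Suppose that (K1) and (K2) hold.*

1. *If $\Lambda(t)/L(1/t)\to\infty$ as $t\to0$, then for every weight vector $w$ and every $\eta>0$,*
$$\Pi\big(\sup_xd_{\rm BL}(f_x,f_x^0)>\eta\mid D_n\big)\to0\quad\text{a.s.}$$
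2. *If (H2) holds and $\Lambda(t)/L(1/t)\to0$, then (2) holds whenever $w$ is terminating and $\Delta_1>0$. If only the lower limit of the ratio is zero, then (2) holds for these truths along a subsequence.*

Inverse gamma priors satisfy the first condition. When the kernel family is compact in total variation, so is its closed convex hull, and the first assertion then also holds in total variation.

## 5 Concluding remarks

The hypotheses that give weak consistency of DDP mixtures do not give consistency for the conditional distributions. This is so even when the sample paths are analytic and the truth does not depend on the predictors. Any stronger theorem needs a further condition. For squared exponential sticks satisfying (H2) and truths of the form (1), Theorem 4.4 identifies its order.

Our results concern the posterior distribution, and we do not claim that its mean is inconsistent. They are asymptotic and give no useful sample size at which the effect appears. We have not treated a random $\alpha$, true weights that vary with $x$, or priors such as the half-Cauchy that satisfy (H1) but not (H2). Under (H1), Theorem 4.1 also leaves open non-geometric weights, and non-terminating weights for the squared exponential covariance with $d=1$.

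## A Proof of the main results

We use two elementary facts throughout. First, $T$ is increasing and Lipschitz, because

$$
T'=\alpha^{-1}(1-\Phi)^{1/\alpha}\,\frac{\Phi'}{1-\Phi}
$$

is bounded.

Second, a draw from $f_x$ can be generated from independent uniforms $U_i$. Select the *label* $I=\min\{i:U_i\le V_i(x)\}$ and sample from $\psi_{x,\theta_I}$. It follows that changing each stick by $\varepsilon_i$ changes the law of the label, and the mixture, by at most $\sum_i|\varepsilon_i|$ in total variation.

### A.1 Proof of Lemma 3.1 and Proposition 4.1

For the lemma, start from $w$. At step $i$, subtract $p_i$ from the largest remaining coordinate and call that coordinate $\ell(i)$. Before this step the coordinates sum to $(1+\alpha)p_i\ge kp_i$, so none becomes negative. Their sum tends to zero, so $w$ is geometric. Making $\ell$ constant after a large index gives a nearby terminating vector. ∎

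For the proposition, fix $\tau_1$. If a finite signed measure $m$ on $\mathcal X$ satisfies $\operatorname{Var}(\int Z_1\,dm)=0$, its Fourier transform vanishes, since the spectral density is positive. Hence $m=0$. The support of a centered Gaussian measure is a closed subspace, so by the Hahn–Banach theorem $Z_1$ has full support in $C(\mathcal X)$. Applying $T$ proves the first assertion.

Put $v_l=w_l/(w_l+\dots+w_k)$. With positive probability, $\theta_l$ is close to $\vartheta_l$ and $V_l$ is uniformly close to $v_l$ for every $l\le k$. Under the stated assumptions $\psi$ is uniformly continuous and lies between two positive constants. So on this event $f/f^0$ is uniformly close to one. This gives KL support, and weak consistency follows from Schwartz (1965). ∎

### A.2 The prior cost of imitating the truth

For a prior event $A$, let $M_n^A$ be the marginal law of $D_n$ when the parameters are drawn from $\Pi(\cdot\mid A)$. We call a sequence $R_n$ an *admissible cost* if there are events $A_n$ with

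$$
\Pi(A_n)\ge e^{-R_n},\qquad\|M_n^{A_n}-P_0^n\|_{\rm TV}\le Cn^{-2}.
$$

**Lemma A.1.** *Under (K2), the following costs are admissible whenever they are finite.*

1. *$C\{\log n+\Lambda(n^{-5})\}$, if $w$ is terminating.*
2. *$C\log n\,\{\log n+\Lambda(n^{-5})\}$, if $w$ is geometric.*
3. *$CL(n)$, for any $w$, if $\Gamma$ is squared exponential.*

*Proof.* Choose $t_*>0$ with $H([t_*,\infty))>0$ and put $S=[0,1/t_*]^d$. Write $W_i(u)=\Gamma(u)W_i(0)+\widetilde W_i(u)$, where $\widetilde W_i$ is independent of $W_i(0)$. We have $\Gamma\ge c$ on $S$, and $\sup_S|\widetilde W_i|\le C$ with probability at least $1/2$. Requiring in addition that $\tau_i\ge t_*$ and $W_i(0)\ge C\sqrt{\log n}$ gives

$$
\Pi\big(\min_xV_i(x)\ge1-n^{-3}\big)\ge n^{-C}. \tag{3}
$$

*Assertions 1 and 2.* In the geometric case, choose $J\le C\log n$ with $\sum_{i>J}p_i\le n^{-3}$, and let

$$
A_n=\{\tau_i\le n^{-5}\text{ and }\theta_i\in U_{\ell(i)}(n^{-3})\text{ for all }i\le J\}.
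$$

In the terminating case, fix $J$ such that $\ell$ is constant from $J+1$ onwards. Use the same event, and require also that $\theta_{J+1}\in U_{\ell(J+1)}(n^{-3})$ and $\min_xV_{J+1}(x)\ge1-n^{-3}$. The stated bounds on $\Pi(A_n)$ follow from independence, (K2) and (3). In both cases, conditioning on $A_n$ leaves $W_1,\dots,W_J$ unchanged and independent of the other parameters.

Except with probability $Cn^{2-4d}\le Cn^{-2}$, the predictors are at mutual distance at least $n^{-4}$. Condition on such predictors and on all parameters other than $W_1,\dots,W_J$. The covariance matrix $\Sigma$ of the array $(Z_i(X_j))_{i\le J,\,j\le n}$ has unit diagonal, and its other entries are at most $Ce^{-cn}$. Its Frobenius distance from the identity $\mathrm{Id}$ therefore tends to zero exponentially, and

$$
\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,\mathrm{Id})\big)\le\tfrac12\|\Sigma-\mathrm{Id}\|_F^2 .
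$$

By Pinsker's inequality, we can replace the array by independent standard normals at a total variation cost of $O(n^{-2})$.

After this replacement the truncated labels $\min(I_j,J+1)$ are independent, and each equals $i\le J$ with probability $p_i$. Couple them with $\min(I_j^0,J+1)$, where the $I^0_j$ are i.i.d. with law $(p_i)$.

In the geometric case, all labels are at most $J$ except with probability $n^{-2}$. In the terminating case, all $I_j$ are at most $J+1$ except with that probability. Outside these exceptional events, $\theta_{I_j}\in U_{\ell(I_j^0)}(n^{-3})$ for every $j$.

At a further cost of $n\cdot n^{-3}$, we can therefore couple each $Y_j$ with a draw from $\psi_{X_j,\vartheta_{\ell(I_j^0)}}$. By the definition of $\ell$, the resulting sample has law $P_0^n$.

*Assertion 3.* The order $L$ is the known small-ball order for this process (Kühn, 2011). We give the short argument needed here. With $\kappa$ ranging over multi-indices and $\zeta_\kappa$ independent standard normals, we may write

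$$
W_i(u)=e^{-|u|^2}\sum_\kappa\zeta_\kappa\frac{(\sqrt2u)^\kappa}{\sqrt{\kappa!}}.
$$

The constant function $1$ has an expansion of the same form. Its coefficients are $e_{2\kappa}=\sqrt{(2\kappa)!}/(2^{|\kappa|}\kappa!)\le1$, and zero at all other indices.

Fix $z\in\mathbb R$. Require $|\zeta_\kappa-ze_\kappa|\le n^{-3}$ for $|\kappa|\le m$, and $|\zeta_\kappa|\le2^{|\kappa|}$ for $|\kappa|>m$. Since $\kappa!\ge|\kappa|!/d^{|\kappa|}$, this implies

$$
\sup_S|W_i-z|\le Cn^{-3}+C^m/\sqrt{m!}.
$$

For $m=\lceil C'\log n/\log\log n\rceil$ with $C'$ large, the right side is $O(n^{-3})$. The event has probability at least $\frac12(cn^{-3})^{(m+1)^d}\ge e^{-CL(n)}$.

For each $l<k$, impose this event on $W_l$ with $z=T^{-1}(v_l)$, together with $\tau_l\ge t_*$. Impose (3) on $V_k$, and require $\theta_l\in U_l(n^{-3})$ for $l\le k$. On the intersection, $\sup_x\|f_x-f_x^0\|_{\rm TV}\le Cn^{-3}$, which proves the assertion. ∎

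### A.3 From prior bounds to posterior bounds

For a vector $\mathbf g$ of functions we write $\mathbf g(P)$ for the vector of integrals. We use the maximum norm for such vectors.

**Lemma A.2.** *Assume (K1). For every $\eta>0$ there are $\delta\in(0,1)$ and a finite vector $\mathbf g$ of 1-Lipschitz functions from $\mathcal Y$ to $[0,1]$ such that, for all $x$ and all laws $P$,*

$$
d_{\rm BL}(P,f_x^0)\ge\eta\quad\Longrightarrow\quad|\mathbf g(P)-\mathbf g(f_x^0)|\ge\delta .
$$

*Proof.* These functions generate the weak topology. So for each $x_0$ there are $\mathbf g$ and $\delta<\min(\eta/2,1)$ such that $|\mathbf g(P)-\mathbf g(f^0_{x_0})|<2\delta$ implies $d_{\rm BL}(P,f^0_{x_0})<\eta/2$. The assertion then holds on the open set $\{x:d_{\rm BL}(f_x^0,f^0_{x_0})<\delta\}$. Take a finite subcover, concatenate the vectors, and keep the smallest $\delta$. ∎

Fix $r\ge1$ and such a vector $\mathbf g$. For $s\le r+1$ put

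$$
h_s=1/\lceil n^{4^{-s}/(d+1)}\rceil,\qquad t_s=\sqrt{h_s}.
$$

Both sequences are non-decreasing in $s$. For $s\le r$, the ratios $h_s/t_s$ and $t_s/h_{s+1}$ are at most $n^{-c}$.

An *$s$-cell* is a member of the partition of $\mathcal X$ into cubes of side $h_s$. We write $\mathrm{av}_Q$ for the average over $x\sim\mu(\cdot\mid Q)$, and define

$$
\mathcal C_n=\big\{\,|\mathrm{av}_Q(\mathbf g(f_x)-\mathbf g(f_x^0))|\le h_1\text{ for all $s$-cells }Q\text{ and all }s\le r\,\big\}.
$$

The next lemma is a form of an inequality of Le Cam; see Ghosal and van der Vaart (2017, Chapter 6).

**Lemma A.3.** *If $R_n=o(\sqrt n)$ is an admissible cost, then every prior event $B$ satisfies*

$$
\mathbb E_0\,\Pi(B\mid D_n)\le Cn^{-2}+e^{R_n}\,\Pi(B\cap\mathcal C_n).
$$

*Proof.* For each cell $Q$ in the definition of $\mathcal C_n$ and each coordinate $g$ of $\mathbf g$, consider the statistic $n^{-1}\sum_j1_Q(X_j)g(Y_j)$. Let $E$ be the event that every such statistic is within $h_1\mu(Q)/2$ of its true mean.

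We have $nh_1^2\mu(Q)^2\ge c\sqrt n$. Hoeffding's inequality gives $P_0^n(E^c)\le e^{-c\sqrt n}$. It also gives $P_f^n(E)\le2e^{-c\sqrt n}$ outside $\mathcal C_n$, where $P_f^n$ is the law of the data under $f$.

Let $M_n$ be the marginal law of the data under $\Pi$. Then $M_n^{A_n}\le e^{R_n}M_n$, so

$$
\mathbb E_0\,\Pi(B\mid D_n)\le P_0^n(E^c)+\|P_0^n-M_n^{A_n}\|_{\rm TV}+e^{R_n}\int_E\Pi(B\mid D_n)\,dM_n .
$$

The last integral equals $\int_BP_f^n(E)\,d\Pi$, which is at most $\Pi(B\cap\mathcal C_n)+2e^{-c\sqrt n}$. ∎

### A.4 The prior cost of a slowly varying stick

**Lemma A.4.** *Let $0<\sigma\le1$, and let $\lambda$ be the smallest eigenvalue of the covariance matrix of $W_1$ on the grid $\sigma\{0,\dots,m-1\}^d$. Then $\lambda\ge(c\sigma)^{2dm}$. In the Matérn case, $\lambda\ge c\sigma^{2\nu}$.*

*Proof.* For coefficients $q=(q_\kappa)$, put $P(\omega)=\sum_\kappa q_\kappa e^{\mathrm i\kappa\cdot\omega}$. With $\widehat\Gamma$ the spectral density,

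$$
\operatorname{Var}\Big(\sum_\kappa q_\kappa W_1(\sigma\kappa)\Big)=\int|P(\sigma\omega)|^2\,\widehat\Gamma(\omega)\,d\omega .
$$

In the Matérn case, $\widehat\Gamma\ge c\sigma^{2\nu+d}$ on $[-\pi/\sigma,\pi/\sigma]^d$. Parseval's identity then gives the second bound.

For the first bound, fix $u\in[0,1]$ and consider the nodes $z_l=e^{\mathrm i\sigma(l+u)/m}$ for $0\le l<m$. They satisfy $|z_l-z_{l'}|\ge\sigma|l-l'|/(2m)$. On the unit circle, the $l$th Lagrange polynomial for these nodes is therefore bounded by

$$
\frac{(4m/\sigma)^{m-1}}{l!\,(m-1-l)!}\le(8e/\sigma)^{m-1}.
$$

The same bound holds for the Euclidean norm of its coefficients. Interpolating in each coordinate and applying the Cauchy–Schwarz inequality gives, for $u\in[0,1]^d$,

$$
\|q\|_2^2\le(8e/\sigma)^{2d(m-1)}m^d\sum_{l\in\{0,\dots,m-1\}^d}|P(\sigma(l+u)/m)|^2 .
$$

Integration over $u$ yields $\|q\|_2^2\le(C/\sigma)^{2dm}\int_{[0,1]^d}|P(\sigma\omega)|^2d\omega$. Since $\widehat\Gamma\ge c$ on $[0,1]^d$, the bound follows. ∎

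Put $N=\lceil(\log n)^{d+2}\rceil$. Let $K_n=L(n)$ in the squared exponential case and $K_n=(\log n)^3$ in the Matérn case. Then $K_n\le N$ and $K_n/\log n\to\infty$.

The paths of $W_i$ are locally $\gamma$-Hölder for some $\gamma\in(0,1)$. Let $\mathcal H_n$ be the event that

$$
|W_i(u)-W_i(u')|\le N|u-u'|^\gamma\quad\text{for all }i\le N\text{ and }u,u'\in[0,n]^d\text{ with }|u-u'|\le1 .
$$

By Fernique's theorem, the Hölder seminorm on a cube of side two has Gaussian tails. Stationarity and a union bound give

$$
\Pi(\mathcal H_n^c)\le CNn^de^{-cN^2}\le e^{-N}.
$$

Call stick $i$ *active* if $\max_xV_i(x)>N^{-2}$. Let $f_x^{[i]}$ be the mixture obtained by replacing $V_i$ with $1$, and put

$$
\mathbf a_i(x)=\mathbf g(f_x^{[i]})-\mathbf g(f_x^0).
$$

**Lemma A.5.** *Fix $\delta\in(0,1)$ and $b>0$. For $i\le N$ and $s\le r$, let $\mathcal B_{i,s}$ be the part of $\mathcal C_n\cap\mathcal H_n$ on which*

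1. *stick $i$ is active;*
2. *$t_s<\tau_i\le N^{1/b}$; and*
3. *$|\mathrm{av}_Q\,\mathbf a_i|\ge\delta/2$ for every $s$-cell $Q$.*

*Then $\Pi(\mathcal B_{i,s})\le e^{-cK_n}$, uniformly in $i$ and $s$.*

*Proof.* Condition on the $\sigma$-field $\mathcal G$ generated by all parameters except $W_i$. Conditions 2 and 3 are $\mathcal G$-measurable, so we may assume that they hold. The mixture is affine in $V_i(x)$, so

$$
\mathbf g(f_x)-\mathbf g(f_x^0)=\mathbf a_i(x)+\{1-V_i(x)\}\,\mathbf b_i(x).
$$

Here $\mathbf b_i$ is the difference between the values of $\mathbf g(f_x)$ at $V_i=0$ and $V_i=1$. It is $\mathcal G$-measurable, and $|\mathbf b_i|\le1$.

*Step 1: the cell averages determine the stick.* Fix $x$ and let $Q$ be its $s$-cell. Choose a coordinate $\bar a$ of $\mathrm{av}_Q\mathbf a_i$ with $|\bar a|\ge\delta/2$. Let $\bar b$ be the same coordinate of $\mathrm{av}_Q\mathbf b_i$.

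On $\mathcal H_n$, the stick $V_i$ oscillates by at most $CN(h_s/t_s)^\gamma$ on $Q$. Hence there is $c_1>0$ such that, on $\mathcal B_{i,s}$,

$$
|\bar a+\{1-V_i(x)\}\bar b|\le n^{-c_1}. \tag{4}
$$

This forces $|\bar b|\ge\delta/4$ and $1-V_i(x)\ge\delta/4$. It also confines $V_i(x)$ to a $\mathcal G$-measurable interval of length at most $8n^{-c_1}/\delta$.

*Step 2: on some block they determine the Gaussian process.* Partition $\mathcal X$ into cubic blocks of side $1/\lceil N^{2/\gamma}/\min(\tau_i,1)\rceil$. There are at most $n^C$ blocks. After division by $\tau_i$, their side lies between $N^{-C}$ and $N^{-2/\gamma}$. So on $\mathcal H_n$ the process $Z_i$ oscillates by at most one on each block.

Since stick $i$ is active and $T\le\max(1,1/\alpha)\Phi$, there is a block on which $Z_i\ge-C\sqrt{\log N}$. By Step 1, we also have $Z_i\le T^{-1}(1-\delta/4)$. Between these two levels, $T'\ge N^{-C}$. Thus, at each point $x$ of this block, (4) confines $Z_i(x)$ to a $\mathcal G$-measurable interval of length at most $n^{-c_1/2}$.

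*Step 3: this is improbable.* Fix a block and place in it a regular grid of $m^d$ points, with $m\le N$ and spacing equal to the side of the block divided by $m$. After division by $\tau_i$, the spacing $\sigma$ lies in $[N^{-C},1]$. The density of $Z_i$ on the grid is at most $\lambda^{-m^d/2}$. So all its values fall in their intervals with conditional probability at most

$$
(n^{-c_1/2}\lambda^{-1/2})^{m^d}.
$$

In the squared exponential case, take $m=\lfloor c_2\log n/\log\log n\rfloor$ with $c_2$ small. In the Matérn case, take $m=\lceil(\log n)^2\rceil$. In both cases Lemma A.4 gives $\lambda^{-1/2}\le n^{c_1/4}$. The probability is then at most $\exp(-c_1m^d\log n/4)\le e^{-cK_n}$. A union bound over the blocks finishes the proof. ∎

### A.5 Proof of Theorems 4.1 and 4.2

Assume (H2), (K1) and $\Delta_r>0$. Choose $\mathbf g$ and $\delta$ from Lemma A.2 with tolerance $\Delta_r$. Let $\mathcal O_n$ be the event in Theorem 4.2, with $t_r$ in place of $n^{-c}$. We first prove the prior bound

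$$
\Pi(\mathcal C_n\setminus\mathcal O_n)\le e^{-cK_n}. \tag{5}
$$

Fix a small $\varepsilon>0$. Let $\mathcal E_n$ be the event that the following holds for every $s\le r$, every $(s+1)$-cell $Q$, and all indices $i_1<\dots<i_s\le N$ whose length-scales are at most $t_s$:

> The law of $(V_{i_1}(X),\dots,V_{i_s}(X))$ under $X\sim\mu(\cdot\mid Q)$ is within $\varepsilon$ of $\mathrm{Beta}(1,\alpha)^{\otimes s}$ in $\mathcal W_1$.

To bound $\Pi(\mathcal E_n^c)$, condition on the length-scales and fix a 1-Lipschitz $\varphi$ on $[0,1]^s$. The variable $\mathrm{av}_Q\,\varphi(V_{i_1},\dots,V_{i_s})$ has mean $\int\varphi\,d\mathrm{Beta}(1,\alpha)^{\otimes s}$. It is a $C$-Lipschitz function of $(Z_{i_1},\dots,Z_{i_s})$, viewed as a Gaussian element of $L^2(\mu(\cdot\mid Q);\mathbb R^s)$.

By Schur's test and the integrability of $\Gamma$, the covariance operator of this element has norm at most $C(t_s/h_{s+1})^d\le n^{-c}$. Gaussian concentration then bounds the probability of a deviation larger than $\varepsilon/2$ by $2e^{-n^c}$.

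Up to additive constants, the functions $\varphi$ have a finite $\varepsilon/4$-net in the uniform norm. There are at most $n^C$ choices of cell and indices. Hence $\Pi(\mathcal E_n^c)\le e^{-N}$.

Each stick is active with probability at least $1/2$, independently of the others. Using also (H2), we find that outside an event of probability $e^{-cN}$:

- the events $\mathcal E_n$ and $\mathcal H_n$ hold;
- $\tau_i\le N^{1/b}$ for all $i\le N$; and
- the first $r$ active indices $j_1<\dots<j_r$ are at most $N$.

By Lemma A.5, we may also discard all the events $\mathcal B_{i,s}$, at a total cost of $e^{-cK_n}$. Consider a parameter in $\mathcal C_n$ that has not been discarded. We show by induction that $\tau_{j_s}\le t_s$ for all $s\le r$.

Suppose this holds for all indices smaller than $s$, and let $Q$ be an $s$-cell containing a point $x_Q$. We make three approximations to $\mathrm{av}_Q\,\mathbf a_{j_s}$.

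1. Set the inactive sticks preceding $j_s$ to zero. This changes $f_x^{[j_s]}$ by at most $1/N$ in total variation.
2. Replace $x$ by $x_Q$ in the kernels and in $f^0$. By (K1), the error is $o(1)$, uniformly.
3. Replace the cell averages of the $s$ remaining weights by $p_1^{(s)},\dots,p_s^{(s)}$. These weights are fixed polynomials in $V_{j_1},\dots,V_{j_{s-1}}$, whose length-scales are at most $t_{s-1}$. So on $\mathcal E_n$ the error is $O(\varepsilon)$. For $s=1$ there is no error.

Consequently,

$$
\mathrm{av}_Q\,\mathbf a_{j_s}=\mathbf g\Big(\sum_{u=1}^sp_u^{(s)}\psi_{x_Q,\theta_{j_u}}\Big)-\mathbf g(f^0_{x_Q})+O(\varepsilon)+o(1),
$$

where the constant in $O(\varepsilon)$ depends only on $r$.

Since $\Delta_s\ge\Delta_r$, the leading difference has norm at least $\delta$. For small $\varepsilon$ we obtain $|\mathrm{av}_Q\mathbf a_{j_s}|\ge\delta/2$ for every $s$-cell. If $\tau_{j_s}>t_s$, the parameter would lie in $\mathcal B_{j_s,s}$, which was discarded. This completes the induction.

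Now $\mathcal E_n$ applies to $j_1,\dots,j_r$ on every $(r+1)$-cell, and hence, by averaging, on $\mathcal X$. Moreover,

$$
\Big|\pi_{j_s}-V_{j_s}\prod_{u<s}(1-V_{j_u})\Big|\le1/N .
$$

For small $\varepsilon$ the parameter therefore belongs to $\mathcal O_n$. This proves (5).

Under (H1), Lemma A.1 gives the admissible cost $R_n=C\log n$ for terminating $w$, and $R_n=C(\log n)^2$ for geometric $w$. In each case of Theorem 4.1 we have $R_n=o(K_n)$. Lemma A.3 and (5) give

$$
\mathbb E_0\,\Pi(\mathcal O_n^c\mid D_n)\le Cn^{-2}+e^{R_n-cK_n}. \tag{6}
$$

The right side is summable, so $\Pi(\mathcal O_n^c\mid D_n)\to0$ a.s. This proves Theorem 4.2.

For Theorem 4.1, take $r=1$ and $j=j_1$. Since $d_{\rm BL}(f_x,\psi_{x,\theta_j})\le1-\pi_j(x)$, the triangle inequality gives

$$
d_{\rm BL}(f_x,f_x^0)\ge\big(\Delta_1-\{1-\pi_j(x)\}\big)_+ .
$$

The right side is a 1-Lipschitz function of $\pi_j(x)$, and $\mathbb P(1-\pi_1^*\le u)=u^\alpha$. Thus, on $\mathcal O_n$,

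$$
\rho(f,f^0)\ge\int_0^{\Delta_1}u^\alpha\,du-\eta=\frac{\Delta_1^{\alpha+1}}{\alpha+1}-\eta .\qquad∎
$$

### A.6 Proof of Theorem 4.3

Here $p_i=2^{-i}$, condition (K1) is trivial, and $w$ is geometric. If $\Delta_r=0$, compactness and injectivity would make $w_1$ dyadic. Hence Theorem 4.2 applies for every $r$.

Fix $r$ and $\varepsilon>0$. Put $\bar G=\sum_i(\int\pi_i\,d\mu)\delta_{\theta_i}$, so that $\int f_x\,d\mu=\int\psi_\theta\,d\bar G$. For any $\eta'>0$, the following two events have posterior probability tending to one a.s.

- The event of Theorem 4.2 with tolerance $\eta'$.
- The event $d_{\rm BL}(\int\psi_\theta\,d\bar G,f^0)<\eta'$. To see this, choose $\mathbf g$ by Lemma A.2 with tolerance $\eta'$, and apply Lemma A.3 to $\mathcal C_n^c$.

Let $\ell(s)=1$ if $\epsilon_s=1$, and $\ell(s)=2$ otherwise. We claim that, for small enough $\eta'$, these two events imply

$$
\|\psi_{\theta_{j_s}}-\psi_{\vartheta_{\ell(s)}}\|_{\rm TV}\le\varepsilon\quad\text{for all }s\le r. \tag{7}
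$$

If not, take counterexamples with $\eta'\to0$. Along a subsequence, $\theta_{j_s}\to\theta_s^*$ for each $s\le r$, and $\bar G$ converges weakly. By injectivity its limit is $w_1\delta_{\vartheta_1}+w_2\delta_{\vartheta_2}$. Since $\int\pi_{j_s}d\mu\to2^{-s}$, this limit dominates $\sum_{s\le r}2^{-s}\delta_{\theta_s^*}$.

It follows that each $\theta_s^*$ is $\vartheta_1$ or $\vartheta_2$, and that

$$
w_1-2^{-r}\le\sum_{s\le r:\ \theta_s^*=\vartheta_1}2^{-s}\le w_1 .
$$

As $w_1$ is not dyadic, this sum is its binary expansion truncated at $r$ digits. So $\theta_s^*=\vartheta_{\ell(s)}$ for all $s\le r$, a contradiction. This proves (7).

Put $\xi_r(x)=\sum_{s\le r}\epsilon_s\pi_{j_s}(x)$. By (7),

$$
\big\|f_x-\big[\xi_r(x)\psi_{\vartheta_1}+\{1-\xi_r(x)\}\psi_{\vartheta_2}\big]\big\|_{\rm TV}\le\varepsilon+1-\sum_{s\le r}\pi_{j_s}(x).
$$

The $\mu$-average of the right side is at most $\varepsilon+2^{-r}+r\eta'$. The law of $\xi_r(X)$ is within $r\eta'+2^{-r}$ of the law of $\xi$ in $\mathcal W_1$.

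The difference in the theorem is therefore at most $\operatorname{Lip}(F)(\varepsilon+2^{1-r}+2r\eta')$. Choose $r$ large, and then $\varepsilon$ and $\eta'$ small. ∎

### A.7 Proof of Theorem 4.4

*Assertion 2.* The proof of (5) did not use (H1). By Lemma A.1, the cost $R_n=C\{\log n+\Lambda(n^{-5})\}$ is admissible, and it is $o(L(n))$. So (6) with $r=1$ gives (2) as before.

If $\Lambda(t)=o(L(1/t))$ only along a sequence of values $t\to0$, use the sample sizes $n=\lfloor t^{-1/5}\rfloor$. For these, $\Lambda(n^{-5})\le\Lambda(t)=o(L(n))$.

*Assertion 1.* Take $r=1$, and choose $\mathbf g$ and $\delta$ from Lemma A.2 with tolerance $\eta$. By Lemma A.1, the cost $R_n=CL(n)$ is admissible.

Put $q=\Pi(\min_xV_1(x)\ge1/2)>0$. Let $\mathcal S_n$ be the part of $\mathcal H_n$ on which $\tau_i>t_1$ for all $i\le N$, and at least $qN/2$ of the first $N$ sticks are everywhere at least $1/2$. Then

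$$
\Pi(\mathcal S_n^c)\le e^{-cN}+Ne^{-\Lambda(t_1)}.
$$

Both $N/L(n)$ and $\Lambda(t_1)/L(n)$ tend to infinity. By Lemma A.3, the expected posterior probabilities of $(\mathcal S_n\cap\mathcal C_n)^c$ are summable. Hence $\Pi(\mathcal S_n\cap\mathcal C_n\mid D_n)\to1$ a.s.

On $\mathcal S_n$, the laws of the labels at two points of the same 1-cell differ in total variation by at most

$$
CN^2(h_1/t_1)^\gamma+2^{-qN/2}=o(1).
$$

By (K1), the function $\mathbf g(f_x)-\mathbf g(f^0_x)$ therefore oscillates by $o(1)$ on each 1-cell, uniformly. On $\mathcal C_n$, its cell averages have norm at most $h_1$. So for large $n$ its norm is less than $\delta$ at every $x$, and Lemma A.2 gives $\sup_xd_{\rm BL}(f_x,f_x^0)\le\eta$. ∎
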